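\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\inlaw}{\stackrel{\mathcal L}{\longrightarrow}}

\newtheorem{thrm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\begin{document}

\title{A short proof of asymptotic normality for recursive regression estimators under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Amiri's central limit theorem for recursive kernel regression estimators built from strongly mixing data. One covariance bound shows that the characteristic function of a kernel sum is asymptotically the same as for independent data, and Lyapunov's theorem then applies. The proof uses no blocks and no truncation, and it works under weaker mixing and moment conditions. The original statement needs two corrections, on the process assumed to be mixing and on the centring; examples show that neither can be avoided.
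\end{abstract}

\section{Introduction}\label{intro}

This paper concerns the limit law of recursive kernel estimators of a regression function when the observations are dependent. Such estimators give the $j$th observation its own bandwidth $h_j$, so a new observation changes the numerator and the denominator by one term each. The two classical examples, due to Ahmad and Lin \cite{AL} and to Devroye and Wagner \cite{DW}, are
$$
r_n^{AL}(x)=\frac{\sum_{j=1}^nY_jK\big(\frac{x-X_j}{h_j}\big)}{\sum_{j=1}^nK\big(\frac{x-X_j}{h_j}\big)},
\qquad
r_n^{DW}(x)=\frac{\sum_{j=1}^nh_j^{-d}\,Y_jK\big(\frac{x-X_j}{h_j}\big)}{\sum_{j=1}^nh_j^{-d}K\big(\frac{x-X_j}{h_j}\big)}.
$$
Roussas and Tran \cite{RT} proved that $r_n^{DW}(x)$ is asymptotically normal under strong mixing. Amiri \cite{Amiri12} placed both estimators in a family $r_n^\ell(x)$, $\ell\in[0,1]$, and in \cite{Amiri13} he extended the limit theorem to this family. His argument truncates the response and computes the variance of the dependent sum, with a cut-off on the lags and two cases according to $\ell$. It then splits the sum into large blocks, small blocks and a remainder. The blocking step uses a geometric bound on the mixing coefficients, although the theorem assumes only a polynomial one. Among later results, El Machkouri and Reding \cite{ER} study recursive estimators of Hall--Patil type for random fields, and Merai \cite{Merai} treats the $\ell$-family for conditional distributions and quantiles with independent data.

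Lindeberg's method is a known way to avoid blocks; see Rio \cite{Rio}, Dedecker \cite{Ded}, Coulon-Prieur and Doukhan \cite{CPD} and Neumann \cite{Neu}. The two works closest to our argument deal with the non-recursive density estimator. El Machkouri \cite{EM} treats strongly mixing fields, using Gaussian comparison variables, Taylor expansions and cut-offs on the lags. Bardet, Doukhan, Lang and Ragache \cite{BDLR} work under weak dependence in the sense of Doukhan and Louhichi, and reduce the problem to the covariances between $e^{it(\xi_1+\dots+\xi_{k-1})}$ and $e^{it\xi_k}$, where the $\xi_k$ are the summands. The same covariances underlie Newman's inequality for associated variables \cite{New}.

We start from that reduction and expand the first exponential into its increments, as is done for smooth test functions in \cite{Rio,CPD,EM}. Lemma \ref{telescope} combines these two known steps, and we claim no novelty for it. Our contribution is to notice that all the resulting terms obey a single bound, Lemma \ref{pair}, which is valid at every lag, allows unbounded responses, and can be summed directly for every $\ell$. It comes from playing a joint density bound against a mixing inequality, a device familiar from variance calculations (see Bosq \cite{Bosq}). After this, only the independent case is left. Truncation, blocks, cut-offs, the two cases and the variance of the dependent sum are all unnecessary.

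Theorem 1 of \cite{Amiri13} is false if read literally (we refer throughout to the arXiv version). First, it assumes mixing only for $(X_t)$, whereas its proof uses mixing of $(X_t,Y_t)$. Second, it centres at the leading term of the bias even for bandwidths so large that the next term matters. We assume joint mixing and prove the theorem for all the bandwidths allowed there, centred at the exact bias. We then determine precisely when the leading term may be used instead.

Section \ref{sec2} contains the assumptions, the theorem, the two counterexamples and three lemmas. The theorem is proved in Section \ref{sec3}.

\section{Sequential regression estimation}\label{sec2}

\subsection{Notation and assumptions}

Let $(X_t,Y_t)_{t\in\mathbb N}$ be random vectors in $\R^d\times\R^{d'}$ with a common density $f_{(X,Y)}$; stationarity is not required. Let $f$ be the density of $X_0$, and let $m:\R^{d'}\to\R$ be a Borel function with $\E m^2(Y_0)<\infty$. Put
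$$
\varphi(u)=\int m(y)f_{(X,Y)}(u,y)\,dy,\qquad \mu(u)=\int m^2(y)f_{(X,Y)}(u,y)\,dy .
$$
Where $f>0$, the regression function is $r=\varphi/f$ and the conditional variance is $V=\mu/f-r^2$. As in \cite{Amiri13}, $f$ and $\varphi$ are twice differentiable with bounded second derivatives.

Fix $\ell\in[0,1]$ and a point $x$ with $f(x)>0$. With $K_j=K((x-X_j)/h_j)$, set
$$
f_n^\ell(x)=\frac{\sum_{j=1}^nh_j^{-d\ell}K_j}{\sum_{j=1}^nh_j^{d(1-\ell)}},\qquad
\varphi_n^\ell(x)=\frac{\sum_{j=1}^nh_j^{-d\ell}K_j\,m(Y_j)}{\sum_{j=1}^nh_j^{d(1-\ell)}},\qquad
r_n^\ell(x)=\frac{\varphi_n^\ell(x)}{f_n^\ell(x)},
$$
and $r_n^\ell(x)=0$ if $f_n^\ell(x)=0$. For $m(y)=y$, the values $\ell=0$ and $\ell=1$ give $r_n^{AL}$ and $r_n^{DW}$. The mixing coefficients are
$$
\alpha(k)=\sup_j\ \sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{\le j},\ B\in\mathcal F_{\ge j+k}\big\},
$$
where $\mathcal F_{\le j}$ and $\mathcal F_{\ge j}$ are generated by the pairs $(X_t,Y_t)$ with $t\le j$ and $t\ge j$ respectively.

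\medskip\noindent\textbf{Assumption H1.} The kernel $K$ is a bounded symmetric probability density on $\R^d$, with $\|v\|^dK(v)\to0$ as $\|v\|\to\infty$ and $\int\|v\|^2K(v)\,dv<\infty$.

\medskip\noindent\textbf{Assumption H2.}
\begin{description}
\item[(i)] $h_n\downarrow0$ and $nh_n^{d+2}\to\infty$.
\item[(ii)] For every $s\le d+2$, $\ \beta_{n,s}:=\frac1n\sum_{j=1}^n(h_j/h_n)^s\to\beta_s\in(0,\infty)$.
\end{description}

\noindent\textbf{Assumption H3.}
\begin{description}
\item[(i)] $\alpha(k)\le\gamma k^{-\rho}$ for all $k\ge1$, with $\gamma>0$ and $\rho>2$.
\item[(ii)] For $j\ne k$, $(X_j,X_k)$ has a density $f_{j,k}$, and $\sup_{j\ne k}\|f_{j,k}-f\otimes f\|_\infty<\infty$.
\end{description}

\noindent\textbf{Assumption H4.}
\begin{description}
\item[(i)] $\mu$ is continuous at $x$.
\item[(ii)] $\E|m(Y_0)|^q<\infty$ for some $q\ge d+2$ such that $\frac12-\frac2q>\frac1\rho$.
\end{description}

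Once the mixing condition of \cite{Amiri13} is read as a condition on $(X_t,Y_t)$, the assumptions there imply H1--H4. In particular, the exponential moment $\E\exp(\lambda|m(Y_0)|^\theta)<\infty$ required there gives H4(ii) for all large $q$. We do not need the following further hypotheses of \cite{Amiri13}: that $\rho>(d+2)/2$; that $\mu(x)>0$; that $h_{u_n}\sim h_{v_n}$ whenever $u_n\sim v_n$; that $(\ln n)^{1/\theta}h_n^p\to0$ for all $p>0$; and that
\begin{equation}\label{unused}
\sup_{j\ne k}\,\sup_{u,u'}\iint\big|f_{(X_j,Y_j,X_k,Y_k)}(u,y,u',y')-f_{(X,Y)}(u,y)f_{(X,Y)}(u',y')\big|\,dy\,dy'<\infty .
\end{equation}

\subsection{Main result}

Define the exact bias, its leading term and the variance constant by
\begin{align*}
B_n^*&=\frac{\E\varphi_n^\ell(x)}{\E f_n^\ell(x)}-r(x),\\
B_n&=\frac{h_n^2}{2}\,\frac{\beta_{d(1-\ell)+2}}{\beta_{d(1-\ell)}}\sum_{1\le a,b\le d}\big(\partial_{ab}r(x)+2\,\partial_a\ln f(x)\,\partial_br(x)\big)\int v_av_bK(v)\,dv,\\
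\sigma_\ell^2(x)&=\frac{\beta_{d(1-2\ell)}}{\beta_{d(1-\ell)}^2}\,f(x)\int K^2(v)\,dv .
\end{align*}

\begin{thrm}\label{main}
Assume H1--H4.
\begin{description}
\item[(a)] We have $B_n^*=B_n+o(h_n^2)$ and
$$
\sqrt{nh_n^d}\,\big[r_n^\ell(x)-r(x)-B_n^*\big]\inlaw\mathcal N\Big(0,\frac{\sigma_\ell^2(x)V(x)}{f^2(x)}\Big).
$$
\item[(b)] The convergence
\begin{equation}\label{printed}
\sqrt{nh_n^d}\,\big[r_n^\ell(x)-r(x)-B_n\big]\inlaw\mathcal N\Big(0,\frac{\sigma_\ell^2(x)V(x)}{f^2(x)}\Big)
\end{equation}
holds if and only if $\sqrt{nh_n^d}\,(B_n^*-B_n)\to0$. In particular it holds whenever $nh_n^{d+4}=O(1)$.
\end{description}
\end{thrm}

Since $B_n=O(h_n^2)$, Corollary 1 of \cite{Amiri13} follows at once.

\begin{coro}
If H1--H4 hold and $nh_n^{d+4}\to0$, then \eqref{printed} holds with $B_n$ replaced by $0$.
\end{coro}

Formula \eqref{printed} is the conclusion of Theorem 1 of \cite{Amiri13}. For jointly mixing data, part (b) therefore establishes that conclusion in every case in which it is true.

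The next two examples satisfy all the hypotheses printed in \cite{Amiri13}, and \eqref{printed} fails in both. In each, $d=d'=1$, $m(y)=y$, $x=0$, $K$ is the standard normal density, and $Z$, the $X_t$ and the $\varepsilon_t$ are independent standard normal variables. The bandwidth is $h_n=n^{-\nu}$ with $0<\nu<1/3$, so that $\beta_s=1/(1-\nu s)$.

\begin{exmp}[mixing of $(X_t)$ alone is not enough]
Let $Y_t=Z+\varepsilon_t$. The $X_t$ are independent, $\varphi=0$, $\mu=2f$, and the left side of \eqref{unused} is at most $2\|f\|_\infty^2$. Here $r=0$ and $B_n=B_n^*=0$. Given $(X_t)$, the estimator is $Z$ plus a weighted mean of the $\varepsilon_j$, hence a centred normal variable of variance at least $1$. So $\sqrt{nh_n}\,r_n^\ell(0)$ is not tight.
\end{exmp}

\begin{exmp}[$B_n$ cannot always replace $B_n^*$]
Let $Y_t=X_t^4+\varepsilon_t$ and $\nu=1/10$. The pairs are independent, and the exponential moment is finite for $\theta=1/4$. Since $r(u)=u^4$, we have $B_n=0$. On the other hand, $\E f_n^\ell(0)\le f(0)$, and $\E\varphi_n^\ell(0)$ is a weighted mean of the numbers
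$$
h_j^4\int v^4K(v)f(h_jv)\,dv\ \ge\ h_n^4\int v^4K(v)f(v)\,dv,\qquad j\le n .
$$
Thus $\sqrt{nh_n}\,B_n^*\ge c\,n^{1/20}$ for some $c>0$, and \eqref{printed} fails by Theorem \ref{main}(b).
\end{exmp}

Besides Slutsky's lemma, the proof uses four classical facts.

\begin{itemize}
\item \emph{Bochner's lemma} \cite{Parzen,Cac}. If $L$ is bounded and integrable with $\|v\|^dL(v)\to0$ at infinity, and $\psi$ is integrable and continuous at $x$, then $\int L(v)\psi(x-hv)\,dv\to\psi(x)\int L$ as $h\downarrow0$.

\item \emph{Toeplitz's lemma}, in the following form. Under H2, if $s\le d+2$ and $u_j\to u$, then
\begin{equation}\label{toep}
\frac1n\sum_{j=1}^n(h_j/h_n)^s\,u_j\to\beta_s\,u .
\end{equation}
Indeed, the weights are positive, their sum tends to $\beta_s$, and the weight of each fixed $j$ tends to $0$ because $nh_n^s\to\infty$.

\item \emph{Davydov's inequality} \cite[Corollary A.2]{HH}. If $U$ and $W$ are real and measurable with respect to $\mathcal F_{\le j}$ and $\mathcal F_{\ge j+k}$ respectively, and $q>2$, then $|\Cov(U,W)|\le8\,\alpha(k)^{1-2/q}\|U\|_q\|W\|_q$. For complex variables we put $\Cov(U,W)=\E UW-\E U\,\E W$; separating real and imaginary parts gives the same inequality with constant $32$.

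\item \emph{Lyapunov's theorem}. Suppose that, for each $n$, the variables $\zeta_{n1},\dots,\zeta_{nn}$ are independent and centred. If $\sum_j\E\zeta_{nj}^2\to\sigma^2\in[0,\infty)$ and $\sum_j\E|\zeta_{nj}|^p\to0$ for some $p>2$, then $\sum_j\zeta_{nj}\inlaw\mathcal N(0,\sigma^2)$.
\end{itemize}

We need three lemmas, the first of which is the usual bias calculation. From now on, $C$ denotes constants that do not depend on $j$, $k$ or $n$.

\begin{lmm}\label{bias}
Under H1 and H2, $|\E K_j|+|\E K_jm(Y_j)|\le Ch_j^d$, $\ \E f_n^\ell(x)\to f(x)$, and $B_n^*=B_n+o(h_n^2)$.
\end{lmm}

\begin{proof}
For a linear combination $\psi$ of $f$ and $\varphi$, let $I_j(\psi)=\int K(v)\psi(x-h_jv)\,dv$. Expand $\psi$ to second order at $x$. The linear term integrates to $0$ by symmetry, and the remainder is at most $Ch_j^2\|v\|^2$ in modulus. Dominated convergence gives
$$
I_j(\psi)=\psi(x)+h_j^2\big(b_\psi+o(1)\big),\qquad b_\psi=\frac12\sum_{a,b}\partial_{ab}\psi(x)\int v_av_bK(v)\,dv .
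$$
The first claim follows, since $\E K_j=h_j^dI_j(f)$ and $\E K_jm(Y_j)=h_j^dI_j(\varphi)$.

Now let $\chi=\varphi-r(x)f$, so that $\chi(x)=0$. The expectations of $f_n^\ell(x)$ and of $\varphi_n^\ell(x)-r(x)f_n^\ell(x)$ are the means of $I_j(f)$ and of $I_j(\chi)$, $j\le n$, with weights proportional to $h_j^{d(1-\ell)}$. By \eqref{toep} with $s=d(1-\ell)$ and $s=d(1-\ell)+2$,
$$
\E f_n^\ell(x)\to f(x),\qquad h_n^{-2}B_n^*\to\frac{\beta_{d(1-\ell)+2}}{\beta_{d(1-\ell)}}\,\frac{b_\chi}{f(x)} .
$$
Near $x$ we have $\chi=(r-r(x))f$, so $\partial_{ab}\chi=f\,\partial_{ab}r+\partial_af\,\partial_br+\partial_bf\,\partial_ar$ at $x$. The last limit is therefore the constant $h_n^{-2}B_n$.
\end{proof}

\begin{lmm}\label{telescope}
Let $e_1,\dots,e_n$ be complex random variables of modulus $1$. Put $P_0=1$ and $P_k=e_1\cdots e_k$. Then
$$
\Big|\E P_n-\prod_{k=1}^n\E e_k\Big|\le\sum_{1\le j<k\le n}\big|\Cov\big(P_{j-1}(e_j-1),\,e_k-1\big)\big| .
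$$
\end{lmm}

\begin{proof}
We have $\E P_k=\E P_{k-1}\,\E e_k+\Cov(P_{k-1},e_k)$ and $|\E e_k|\le1$. By induction, the left side is at most $\sum_k|\Cov(P_{k-1},e_k)|$. Substitute $P_{k-1}=1+\sum_{j<k}P_{j-1}(e_j-1)$, and recall that additive constants do not change a covariance.
\end{proof}

\begin{lmm}\label{pair}
Assume H1--H4, and let $g$ be a Borel function with $\E|g(Y_0)|^q<\infty$. There are $\epsilon\in(0,2]$, $\tau>1$ and $C$ such that
$$
|\Cov(U,W)|\le C\,(h_jh_k)^{(d+\epsilon)/2}\,(k-j)^{-\tau}
$$
whenever $j<k$, the complex variables $U$ and $W$ are measurable with respect to $\mathcal F_{\le j}$ and $\mathcal F_{\ge k}$ respectively, $|U|\le K_j|g(Y_j)|$, and $|W|\le K_k|g(Y_k)|$.
\end{lmm}

\begin{proof}
By Lemma \ref{bias} and H3(ii), $\E K_j\le Ch_j^d$ and $\E K_jK_k\le C(h_jh_k)^d$. As $K$ is bounded, H\"older's inequality with exponents $q/(q-2)$ and $q/2$ gives
\begin{align*}
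\E|UW|&\le C\,(\E K_jK_k)^{1-2/q}\,\|g(Y_j)g(Y_k)\|_{q/2}\le C(h_jh_k)^{d(1-2/q)},\\
\E|U|\,\E|W|&\le C\,(\E K_j\,\E K_k)^{1-2/q}\,\|g(Y_0)\|_{q/2}^2\le C(h_jh_k)^{d(1-2/q)} .
\end{align*}
Davydov's inequality gives $|\Cov(U,W)|\le C\alpha(k-j)^{1-2/q}$. Hence
$$
|\Cov(U,W)|\le C\min\big\{(h_jh_k)^d,\ (k-j)^{-\rho}\big\}^{1-2/q}.
$$
By H4(ii) we can choose $\epsilon\in(0,2]$ so small that $\kappa:=\frac12-\frac2q-\frac{\epsilon}{2d}>\frac1\rho$. Since $1-\frac2q=\frac{d+\epsilon}{2d}+\kappa$, we have $\min\{A,B\}^{1-2/q}\le A^{(d+\epsilon)/(2d)}B^\kappa$ for all $A,B>0$. The lemma follows with $\tau=\rho\kappa$.
\end{proof}

\section{Proof of main result}\label{sec3}

Let $g$ be one of the two functions $1$ and $m-r(x)$, and put $v_g=1$ or $v_g=V(x)$ accordingly. Define
$$
c_n=\frac{\sqrt{nh_n^d}}{\sum_{j=1}^nh_j^{d(1-\ell)}}=\frac{1}{\beta_{n,d(1-\ell)}\sqrt{nh_n^{d(1-2\ell)}}},\qquad
\xi_j=\xi_{nj}=c_nh_j^{-d\ell}K_j\,g(Y_j),
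$$
and $T_n(g)=\sum_{j=1}^n(\xi_j-\E\xi_j)$. Steps 1 and 2 show that
\begin{equation}\label{clt}
T_n(g)\inlaw\mathcal N\big(0,\sigma_\ell^2(x)\,v_g\big).
\end{equation}

\medskip\noindent\emph{Step 1: the independent case.}
Apply Bochner's lemma with $L=K^2$, and with $\psi=f$ or $\psi=\mu-2r(x)\varphi+r(x)^2f$ according to $g$. It gives $h_j^{-d}\,\E K_j^2g^2(Y_j)\to v_gf(x)\int K^2$. By Lemma \ref{bias}, $h_j^{-d}(\E K_jg(Y_j))^2\to0$. So \eqref{toep} yields
$$
\sum_{j=1}^n\Var\xi_j=\frac{1}{n\beta_{n,d(1-\ell)}^2}\sum_{j=1}^n\Big(\frac{h_j}{h_n}\Big)^{d(1-2\ell)}\,\frac{\Var\big(K_jg(Y_j)\big)}{h_j^d}\to\sigma_\ell^2(x)\,v_g .
$$
Since $h_j\ge h_n$, we have $|\xi_j|\le C(nh_n^d)^{-1/2}|g(Y_j)|$. Hence, by H4(ii) and H2(i),
$$
\sum_{j=1}^n\E|\xi_j-\E\xi_j|^{d+2}\le Cn\,(nh_n^d)^{-(d+2)/2}=C\,(nh_n^{d+2})^{-d/2}\to0 .
$$
Lyapunov's theorem, applied to independent copies of the variables $\xi_j-\E\xi_j$, shows that for every real $t$
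\begin{equation}\label{indep}
\prod_{j=1}^n\E e^{it(\xi_j-\E\xi_j)}\to\exp\big(-\tfrac12t^2\sigma_\ell^2(x)\,v_g\big).
\end{equation}

\medskip\noindent\emph{Step 2: removing the dependence.}
Fix $t$ and apply Lemma \ref{telescope} to $e_j=e^{it\xi_j}$. The variable $P_{j-1}(e_j-1)$ is $\mathcal F_{\le j}$-measurable, $e_k-1$ is $\mathcal F_{\ge k}$-measurable, and
$$
|P_{j-1}(e_j-1)|=|e_j-1|\le|t|\,c_nh_j^{-d\ell}\,K_j|g(Y_j)| .
$$
Lemma \ref{pair} therefore applies to every term, after division by the deterministic factors. Centring multiplies $\E P_n$ and $\prod_j\E e_j$ by the same constant of modulus $1$. With $a_j=h_j^{(d+\epsilon)/2-d\ell}$, we obtain
\begin{align*}
\Big|\E e^{itT_n(g)}-\prod_{j=1}^n\E e^{it(\xi_j-\E\xi_j)}\Big|
&\le Ct^2c_n^2\sum_{1\le j<k\le n}\frac{a_ja_k}{(k-j)^\tau}\\
&\le Ct^2c_n^2\sum_{j=1}^na_j^2
=Ct^2\,h_n^{\epsilon}\,\frac{\beta_{n,d(1-2\ell)+\epsilon}}{\beta_{n,d(1-\ell)}^2}.
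\end{align*}
The second inequality uses $2a_ja_k\le a_j^2+a_k^2$ and $\tau>1$. The last expression tends to $0$ by H2, because $d(1-2\ell)+\epsilon\le d+2$. Together with \eqref{indep}, this proves \eqref{clt}.

\medskip\noindent\emph{Step 3: the ratio.}
By \eqref{clt} and Lemma \ref{bias},
$$
f_n^\ell(x)=\E f_n^\ell(x)+(nh_n^d)^{-1/2}\,T_n(1)\to f(x)>0\quad\text{in probability}.
$$
By the definition of $B_n^*$, the variable $\varphi_n^\ell(x)-(r(x)+B_n^*)f_n^\ell(x)$ has mean zero. So, on the event $\{f_n^\ell(x)>0\}$, whose probability tends to $1$,
$$
\sqrt{nh_n^d}\,\big[r_n^\ell(x)-r(x)-B_n^*\big]=\frac{T_n(m-r(x))-B_n^*\,T_n(1)}{f_n^\ell(x)} .
$$
Lemma \ref{bias} gives $B_n^*=B_n+o(h_n^2)\to0$. Part (a) now follows from \eqref{clt} and Slutsky's lemma.

The sequences in (a) and (b) differ by the deterministic quantity $\delta_n=\sqrt{nh_n^d}\,(B_n^*-B_n)$. If $\delta_n\to0$, then \eqref{printed} holds. Conversely, if \eqref{printed} holds, then $\delta_n$ is bounded by tightness. Translation by any limit point of $(\delta_n)$ leaves the limit law unchanged, so $\delta_n\to0$. Finally, $\delta_n=o\big((nh_n^{d+4})^{1/2}\big)$, which tends to $0$ when $nh_n^{d+4}=O(1)$. \hfill$\square$

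\end{document}
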